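\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Generalized Fej\'er monotone sequences beyond total boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pischke constructed uniform rates of metastability for sequences that are partially quasi-Fej\'er monotone w.r.t.\ variable distance functions, assuming that the space is totally bounded for a distance $\phi$ which asymptotically majorizes these. For the Bregman distance of a Legendre function, such as the Kullback--Leibler divergence, this assumption fails as soon as the sequence approaches the boundary of the domain. We replace it by either of two weaker conditions and show that these are necessary for uniform rates on the corresponding classes of sequences. Both conditions hold, with explicit moduli, for every Bregman function on a polytope.

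For the Kullback--Leibler divergence on the $q$-dimensional simplex, we also prove lower bounds. For ordinary Fej\'er monotonicity, at fixed accuracy and with a fixed bound on the divergences, $O(\log^*q)^{q+1}$ iterations of the counterfunction suffice and $2^q/3$ are needed. For general $(G,H)$-Fej\'er monotonicity, the optimal rate lies exactly at level $q$ of the fast-growing hierarchy over the counterfunction, and so it is not primitive recursive uniformly in the dimension. As an application, we obtain rates of metastability for inexact entropic mirror descent, and a fluctuation bound for the Blahut--Arimoto algorithm, which are independent of the problem instance.
\end{abstract}

\maketitle

\section{Introduction}

We study how uniformly Fej\'er-type sequences converge when the function that measures distances degenerates at the boundary of its domain. Even for metrics, Fej\'er monotone sequences need not have computable rates of convergence (see the discussion in \cite{KLN}). One therefore asks for a \emph{rate of metastability} in the sense of Tao \cite{Tao}: a bound, in terms of $\eps>0$ and a ``counterfunction'' $g:\N\to\N$, on some $N$ such that the sequence moves by at most $\eps$ on $[N;N+g(N)]$.

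Within the proof mining program (see \cite{Koh}), Kohlenbach, Leu\c{s}tean and Nicolae \cite{KLN} constructed such rates in totally bounded metric spaces. Pischke \cite{Pis} extended their theorem to sequences that are only partially quasi-Fej\'er monotone, w.r.t.\ general distances $\phi_n$ which may change along the iteration. Other extensions concern localized and relativized Fej\'er monotonicity \cite{KP}, stochastic sequences \cite{NPP} and continuous time \cite{FP}; these are formulated in terms of a metric. The rates in \cite{KLN,KP,Pis} all arise by iterating a function built from $g$, where the number of iterations is a value of a modulus of total boundedness.

\medskip

In \cite{Pis}, total boundedness is required w.r.t.\ a distance $\phi$ that asymptotically majorizes the $\phi_n$. It follows from compactness if $\phi$ is uniformly consistent with the metric, and moduli of consistency also underlie the work \cite{PK} on Bregman iterations. However, many Bregman monotone methods (see \cite{BBT,BBC}) use a Legendre function precisely because its gradient blows up at the boundary of the constraint set, and their limits often lie on that boundary. No set which accumulates at the boundary has a modulus of total boundedness for such a distance (Proposition \ref{pro:fail}). For example, the theorem of \cite{Pis} does not apply to multiplicative updates on the simplex whose limit has a vanishing coordinate.

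We remove this restriction while retaining the errors, the partial monotonicity, the variable distances and the perturbation functions $G,H$ of \cite{Pis}. The results are as follows.
\begin{enumerate}
\item If the distances from approximate solutions to the iterates are bounded, it suffices to exclude long tuples with $\eps<\phi(y_j,y_i)\leq B$ for all $i<j$. Without such a bound, a pointwise condition on $\phi$ suffices, provided that we know how fast the sequence can approach the boundary (Theorem \ref{thm:main} and Proposition \ref{pro:exist}). Under mild assumptions on $\phi$, both conditions are necessary (Theorem \ref{thm:nec}).
\item Both conditions hold with explicit moduli for the Bregman distance of any continuous, strictly convex function on a polytope that is differentiable in the interior (Theorem \ref{thm:breg}). For Legendre functions on compact domains, each of them characterizes polytopes.
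\item For the Kullback--Leibler divergence on the $q$-dimensional simplex, the number of iterations in the first case has to be exponential in $q$, and our bound is exponential up to a factor $\log^*q$ in the base (Theorem \ref{thm:exp}). In the second case, no number of iterations independent of $g$ suffices: exactly $q$ levels of the fast-growing hierarchy are needed (Corollary \ref{cor:level}). Hence a rate of the form found in \cite{KLN,KP,Pis} does not exist there.
\end{enumerate}

\medskip

The passage from the two conditions to a rate follows the scheme of \cite{KLN,Pis}. The main new ingredients are the bounds on the length of the above tuples (Theorems \ref{thm:poly} and \ref{thm:kl}) and the constructions behind the lower bounds. The pointwise condition is classical \cite{Bre,CL}, and so is its use for proving plain convergence. Pauwels \cite{Pau} showed that it characterizes polytopes, and the reflection in his proof is the starting point for the proof of Theorem \ref{thm:poly}. The fast-growing hierarchy enters through the known combinatorics of controlled bad sequences for Dickson's lemma (see \cite{FFSS}), of which we prove the versions that we need.

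The last section treats entropic mirror descent with errors and the Blahut--Arimoto algorithm. The lower bounds concern the abstract classes of sequences, and we do not claim that these two algorithms attain them.

\section{Preliminaries: metastability of generalized Fej\'er monotone sequences}\label{sec:prelim}

Let $(X,d)$ be a metric space and let $\emptyset\neq U\subseteq X$. By a \emph{distance} we mean any function $X\times U\to\R_+=[0,\infty)$. In \cite{Pis} one has $U=X$, while for Bregman distances $U$ will be the interior of the domain. We fix sets $X\supseteq AF_0\supseteq AF_1\supseteq\dots$ of approximate solutions and put $F=\bigcap_kAF_k$. As in \cite{KLN}, $F$ is \emph{explicitly closed} if it contains each point that lies in the closure of every $AF_k$. We write $S^{(i)}$ for the $i$-th iterate of $S$, and we call $S:\N\to\N$ \emph{expanding} if it is nondecreasing and $S(n)>n$ for all $n$.

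The following assumptions on a sequence $(x_n)\subseteq U$ and distances $\phi,\phi_n,\psi$ are those of \cite[Theorem 4.22]{Pis}, apart from total boundedness. We use real accuracies $\eps,\delta>0$ in place of $1/(k+1)$. The moduli $\alpha,\beta,A,\theta$ have positive real values and the other moduli have values in $\N$.
\begin{enumerate}[label=(A\arabic*)]
\item $G,H:\R_+\to\R_+$ satisfy $t\leq\alpha(\eps)\to G(t)\leq\eps$ and $H(t)\leq\beta(\eps)\to t\leq\eps$.
\item We have $\phi_n\leq\phi+\eps$ for $n\geq\pi(\eps)$. For all $n$, $p\in X$ and $x,y\in U$,
\[
\phi_n(p,x)\leq A(\eps)\to\psi(p,x)\leq\eps\quad\text{and}\quad\psi(p,x),\psi(p,y)\leq\theta(\eps)\to\rho(x,y)\leq\eps,
\]
where either $\rho=d$ ($\psi$ is \emph{uniformly triangular}) or $\rho=\psi$ ($\psi$ is \emph{uniformly weakly triangular}).
\item $f:\N\to\N$ is nondecreasing with $f(n)\leq n$, and $f(n)\geq L$ for $n\geq\kappa(L)$. The errors $\eps_n\geq0$ satisfy $\sum_{i\geq\xi(\eps)}\eps_i\leq\eps$.
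\item For all $n$ and $l\leq m$,
\begin{align*}
H(\phi_{2(n+l)}(p,x_{2(n+l)}))&\leq G(\phi_{2n}(p,x_{2n}))+\sum_{i=n}^{n+l-1}\eps_i+\delta&&\text{if }p\in AF_{\chi(n,m,\delta)},\\
H(\phi_{2(n+l)+1}(p,x_{2(n+l)+1}))&\leq G(\phi_{2f(n)}(p,x_{2f(n)}))+\sum_{i=f(n)}^{n+l}\eps_i+\delta&&\text{if }p\in AF_{\zeta(n,m,\delta)}.
\end{align*}
\item $\Phi$ is nondecreasing in both arguments, and for all $k,n$ there is an $N\in[n;\Phi(k,n)]$ with $x_{2f(N)}\in AF_k$.
\end{enumerate}

We call $\Psi$ a \emph{rate of metastability} for $(x_n)$ if for all $\eps>0$ and $g:\N\to\N$,
\[
\exists N\leq\Psi(\eps,g)\,\forall i,j\in[N;N+g(N)]\;\big(\rho(x_i,x_j)\leq\eps\big).
\]
A function $\gamma$ is a \emph{modulus of total $\phi$-boundedness} for a set if, among any points $y_0,\dots,y_{\gamma(\eps)}$ of this set, there are $i<j$ with $\phi(y_j,y_i)\leq\eps$.

\begin{theorem}[{\cite[Theorem 4.22]{Pis}}]\label{thm:old}
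Assume \textnormal{(A1)--(A5)} with $U=X$, and let $\gamma$ be a modulus of total $\phi$-boundedness for $X$. Then $(x_n)$ has an explicit rate of metastability which depends only on $\gamma$, $f$ and the moduli in \textnormal{(A1)--(A5)}.
\end{theorem}

\section{Two weak forms of total boundedness}

\subsection{Conditional total boundedness}

\begin{definition}
Let $\eps>0$ and $B\in(0,\infty]$. A finite or infinite sequence $(y_i)\subseteq U$ is an \emph{$(\eps,B)$-ladder} if
\[
\eps<\phi(y_j,y_i)\leq B\quad\text{for all }i<j.
\]
A number $\gamma(\eps,B)\in\N$ is a \emph{ladder bound} if every $(\eps,B)$-ladder has at most $\gamma(\eps,B)$ terms. We call $U$ \emph{conditionally totally $\phi$-bounded} if ladder bounds exist for all $\eps>0$ and all finite $B$.
\end{definition}

Ladder bounds for $B=\infty$ are the same as a modulus of total $\phi$-boundedness. To make use of a finite $B$, we need the following property of the sequence, where $\nu:\N\to\N$:
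\begin{equation}
\phi(p,x_{2n})\leq B\quad\text{for all }n\in\N\text{ and }p\in AF_{\nu(n)}.\tag{B}
\end{equation}
For $B=\infty$ this is trivial. For the usual choices of $G$ and $H$, a finite $B$ comes from the monotonicity itself.

\begin{lemma}\label{lem:B}
Assume \textnormal{(A3)} and \textnormal{(A4)}. Let $b,c,B'>0$ be such that $\phi\leq c\phi_n$ for all $n$, that $G(\phi_0(p,x_0))\leq b$ for all $p\in AF_0$, and that $H(t)\leq b+1+\sum_i\eps_i$ implies $t\leq B'$. Then \textnormal{(B)} holds with $B=cB'$ and $\nu(n)=\chi(0,n,1)$.
\end{lemma}
\begin{proof}
For $p\in AF_{\nu(n)}$, the first inequality of (A4) gives $H(\phi_{2n}(p,x_{2n}))\leq b+\sum_i\eps_i+1$, so $\phi_{2n}(p,x_{2n})\leq B'$.
\end{proof}

\subsection{Controlled total boundedness}

Assumption (A1) also admits functions such as $G=H=\min\{\cdot,c\}$, which impose monotonicity only once an iterate is close to $p$. Then (B) may fail for every finite $B$. In this case we use a \emph{control}, by which we mean a chain $U_0\subseteq U_1\subseteq\dots\subseteq U$, and we assume $x_{2n}\in U_n$. For instance, multiplicative updates with bounded exponents have coordinates that decay at most exponentially.

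\begin{definition}
Let $S$ be expanding. An \emph{$(S,n)$-run} is a sequence $(N_i,y_i)_{i\in\N}$ with $N_0=n$, $N_i<N_{i+1}\leq S(N_i)$ and $y_i\in U_{N_i}$. We call $\Gamma$ a \emph{modulus of controlled total $\phi$-boundedness} for $(U_n)$ if every $(S,n)$-run has $i<j$ with
\[
N_i\leq\Gamma(\eps,S,n)\quad\text{and}\quad\phi(y_j,y_i)\leq\eps.
\]
\end{definition}

Such a modulus exists under the following pointwise condition, which is part of the classical definition of a Bregman function \cite{Bre,CL}.

\begin{definition}
The distance $\phi$ is \emph{reciprocal} if $\phi(p,y_n)\to0$ whenever $(y_n)\subseteq U$ converges to $p\in X$.
\end{definition}

\begin{proposition}\label{pro:exist}
If $X$ and all $U_n$ are compact and $\phi$ is continuous and reciprocal, then $(U_n)$ has a modulus of controlled total $\phi$-boundedness.
\end{proposition}
\begin{proof}
Otherwise there are $\eps,S,n$ and, for each $M$, an $(S,n)$-run $(N_i^M,y_i^M)$ with $\phi(y_j^M,y_i^M)>\eps$ whenever $i<j$ and $N_i^M\leq M$. As $N_i^M\leq S^{(i)}(n)$, all $y_i^M$ lie in the compact set $U_{S^{(i)}(n)}$. Along a diagonal subsequence $M\to\infty$ we obtain limits $y_i\in U$ with $\phi(y_j,y_i)\geq\eps$ for all $i<j$. Let $p\in X$ be the limit of a subsequence of $(y_j)$. By continuity, $\phi(p,y_i)\geq\eps$ for all $i$, which contradicts reciprocity.
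\end{proof}

\section{Rates of metastability without total boundedness}

\subsection{A quantitative convergence result}

Assume (A1)--(A5). Given $\eps>0$ and $g:\N\to\N$, put
\begin{equation}\label{eq:const}
\begin{gathered}
\delta=\frac{\beta(A(\theta(\eps)))}{3},\qquad\eps'=\frac{\alpha(\delta)}{2},\qquad n_*=\kappa(\max\{\xi(\delta),\pi(\eps')\}),\\
K(n)=\max_{N\leq n}\max\big\{\chi(f(N),N+g(2N),\delta),\ \zeta(N,g(2N),\delta),\ \nu(f(N))\big\},\\
S(n)=\Phi(K(n),n+1),
\end{gathered}
\end{equation}
with $\nu=0$ if (B) is not assumed. By (A5), $S$ is expanding.

\begin{theorem}\label{thm:main}
Assume \textnormal{(A1)--(A5)}.
\begin{enumerate}
\item If \textnormal{(B)} holds for some $B\in(0,\infty]$ and $\gamma(\cdot,B)$ are ladder bounds, then $(x_n)$ has the rate of metastability
\[
\Psi(\eps,g)=2S^{(\gamma(\eps',B))}(n_*).
\]
\item If $x_{2n}\in U_n$ for all $n$ and $\Gamma$ is a modulus of controlled total $\phi$-boundedness for $(U_n)$, then $(x_n)$ has the rate of metastability
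\[
\Psi(\eps,g)=2\Gamma(\eps',S,n_*).
\]
\end{enumerate}
Suppose moreover that $p\in AF_{\delta_F(k)}$ and $\psi(p,x)\leq\omega_F(k)$ imply $x\in AF_k$, where $\omega_F(k)>0$. If $\theta(\eps)$ is replaced by $\min\{\theta(\eps),\omega_F(k)\}$ and $K$ by $\max\{K,\delta_F(k)\}$, then in both cases we also obtain $x_i\in AF_k$ for all $i\in[N;N+g(N)]$.
\end{theorem}

The case $U=X$, $B=\infty$ of (1) gives Theorem \ref{thm:old}, and the last assertion then gives \cite[Theorem 4.23]{Pis}.

\begin{proof}
We first claim that for $N\geq n_*$ and $p\in AF_{K(N)}$,
\begin{equation}\label{eq:trap}
\phi(p,x_{2f(N)})\leq\eps'\quad\text{implies}\quad\psi(p,x_n)\leq\theta(\eps)\text{ for all }n\in[2N;2N+g(2N)].
\end{equation}
Since $f(N)\geq\pi(\eps')$, the premise gives $\phi_{2f(N)}(p,x_{2f(N)})\leq\alpha(\delta)$. An even $n$ in the interval has the form $2(f(N)+l)$ with $0\leq l\leq N+g(2N)$, and an odd $n$ has the form $2(N+l)+1$ with $0\leq l\leq g(2N)$. In either case, (A4), (A1) and $f(N)\geq\xi(\delta)$ yield
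\[
H(\phi_n(p,x_n))\leq G(\phi_{2f(N)}(p,x_{2f(N)}))+\sum_{i\geq f(N)}\eps_i+\delta\leq3\delta=\beta(A(\theta(\eps))).
\]
Now \eqref{eq:trap} follows from (A1) and (A2).

Put $N_0=n_*$ and, using (A5), choose $N_{i+1}\in[N_i+1;S(N_i)]$ with $x_{2f(N_{i+1})}\in AF_{K(N_i)}$. Write $y_i=x_{2f(N_i)}$. As $K$ is nondecreasing, we have $y_j\in AF_{K(N_i)}$ for all $i<j$. Hence, by \eqref{eq:trap} and (A2), whenever
\begin{equation}\label{eq:good}
i<j\quad\text{and}\quad\phi(y_j,y_i)\leq\eps',
\end{equation}
the number $2N_i$ is a point of metastability for $\eps$ and $g$.

In case (1), $K(N_i)\geq\nu(f(N_i))$ gives $\phi(y_j,y_i)\leq B$ for all $i<j$. With $P=\gamma(\eps',B)$, the points $y_0,\dots,y_P$ do not form an $(\eps',B)$-ladder. So \eqref{eq:good} holds for some $i<j\leq P$, and $N_i\leq S^{(P)}(n_*)$. In case (2), we have $y_i\in U_{f(N_i)}\subseteq U_{N_i}$. Thus $(N_i,y_i)$ is an $(S,n_*)$-run, and \eqref{eq:good} holds for a pair with $N_i\leq\Gamma(\eps',S,n_*)$.

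For the last assertion, the modified constants give $y_j\in AF_{\delta_F(k)}$, and \eqref{eq:trap} gives $\psi(y_j,x_n)\leq\omega_F(k)$ on the whole interval.
\end{proof}

\begin{remark}
The classical cluster point argument shows that reciprocity can also replace the uniform consistency of $\phi$ in the plain convergence result \cite[Theorem 5.7]{Pis}. Let $X$ be compact, $F$ explicitly closed, $\rho=d$ and $\phi$ reciprocal, and require (A4) only for $p\in F$. Choose $N_k\geq k$ with $x_{2f(N_k)}\in AF_k$. These points have a cluster point $p$, which lies in $F$, and $\phi(p,x_{2f(N)})\leq\eps'$ for some $N\geq n_*$. The proof of \eqref{eq:trap} gives $\psi(p,x_n)\leq\theta(\eps)$ for all $n\geq2N$. So $(x_n)$ is Cauchy and converges to $p$.
\end{remark}

\subsection{Necessity of the assumptions}

For negative results we use sequences without errors, with a single distance and with fixed linear moduli.

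\begin{definition}
A sequence $(x_n)\subseteq U$ is \emph{$(G,H)$-standard} if, for some $(AF_k)$ with $F$ non-empty and explicitly closed, it satisfies (A4) and (A5) with $\phi_n=\phi$, $f=\id$, $\eps_n=0$ and
\[
\chi(n,m,\delta)=\zeta(n,m,\delta)=2(n+m)+1,\qquad\Phi(k,n)=\max\{k,n\}+1.
\]
It is standard \emph{with bound $B$} if in addition (B) holds with $\nu(n)=2n$.
\end{definition}

All our examples come from the next lemma. Its proof shows that the whole sequence, and not only its even part, is $(G,H)$-Fej\'er monotone.

\begin{lemma}\label{lem:list}
Let $(z_0,\dots,z_{2P-1})=(o_0,y_1,o_1,y_2,\dots,o_{P-1},y_P)$ be points of $U$ such that consecutive points have $d$-distance greater than $\eps$ and
\begin{equation}\label{eq:list}
H(\phi(y_j,z_t))\leq G(\phi(y_j,z_r))\quad\text{for }1\leq j\leq P\text{ and }r\leq t\leq2j-1.
\end{equation}
Let $g\geq2$ be nondecreasing, $T_0=0$ and $T_{i+1}=T_i+1+g(T_i+1)$. Define
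\[
x_n=\begin{cases}o_i&\text{if }n=T_i,\ i<P,\\ y_i&\text{if }T_{i-1}<n<T_i,\ 1\leq i<P,\\ y_P&\text{if }n>T_{P-1}.\end{cases}
\]
Then $(x_n)$ is $(G,H)$-standard, and its diameter on $[N;N+g(N)]$ exceeds $\eps$ for every $N\leq T_{P-1}$. It is standard with bound $B$ if $\phi(y_j,z_r)\leq B$ for all $r\leq2j-1$.
\end{lemma}
\begin{proof}
Put $AF_k=\{x_n\mid n\geq k,\ n\notin\{T_0,\dots,T_{P-1}\}\}$. These sets are finite, so $F=\{y_P\}$ is explicitly closed. If $p\in AF_k$, then $p$ is the value $y_j$ on a block containing an index $\geq k$. For $n\leq m\leq k$ we thus have $x_n=z_r$ and $x_m=z_t$ with $r\leq t\leq2j-1$. This gives (A4) and the assertion about $B$. Since $T_{i+1}-T_i\geq3$, of two consecutive even numbers at least one is not a $T_i$, which gives (A5).

If $N=T_i$ with $i<P$, then the sequence takes the values $o_i$ and $y_{i+1}$ on $[N;N+g(N)]$. If $T_{i-1}<N<T_i$ with $i<P$, then $N+g(N)\geq T_i$, and it takes the values $y_i$ and $o_i$.
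\end{proof}

\begin{theorem}\label{thm:nec}
Let $X$ be compact and let $U$ have at least two points. Let $\phi$ be continuous with $\phi(y,y)=0$ on $U$, and let $\lambda:(0,\infty)\to(0,\infty)$ satisfy $\phi(p,y)\leq\lambda(\eps)\to d(p,y)\leq\eps$. Take $\rho=d$.
\begin{enumerate}
\item $U$ is conditionally totally $\phi$-bounded if, and only if, for all $c\geq1$ and $B<\infty$, the $(c\cdot\id,\id)$-standard sequences with bound $B$ have a common rate of metastability.
\item $\phi$ is reciprocal if, and only if, for all $G,H$ as in \textnormal{(A1)} and every control by compact sets $U_n$, the $(G,H)$-standard sequences with $x_{2n}\in U_n$ have a common rate of metastability.
\end{enumerate}
\end{theorem}
\begin{proof}
Standard sequences satisfy (A2) and (A3) with $\psi=\phi$, $\theta(\eps)=\lambda(\eps/2)$, $A=\id$, $\kappa=\id$ and $\pi=\xi=0$. So the ``only if'' parts follow from Theorem \ref{thm:main} and Proposition \ref{pro:exist}.

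If $U$ is not conditionally totally $\phi$-bounded, there are arbitrarily long $(\eta,B)$-ladders for some $\eta>0$ and $B<\infty$. If $\phi$ is not reciprocal, there are $\eta>0$ and $y_n\to p$ with $\phi(p,y_n)>\eta$ for all $n$. Since $\phi(y_j,y_i)\to\phi(p,y_i)$ as $j\to\infty$, a subsequence is then an infinite $(\eta,\infty)$-ladder.

Fix $o,o'\in U$ and $\eps>0$ with $d(o,o')>2\eps$. In either case, after passing to subsequences and possibly exchanging $o$ and $o'$, all terms $y$ of the ladders satisfy $d(y,o)>\eps$, and so $\phi(y,o)>\lambda(\eps)$. Put $\eta'=\min\{\eta,\lambda(\eps)\}$ and consider the lists $(z_r)=(o,y_1,o,\dots,o,y_P)$ for arbitrarily large $P$. We have $\phi(y_j,z_r)\geq\eta'$ for $r<2j-1$, and $\phi(y_j,z_{2j-1})=0$.

In the first case, these values are at most $B'=\max\{B,\max_X\phi(\cdot,o)\}$, so \eqref{eq:list} holds for $G=(B'/\eta')\id$ and $H=\id$. In the second case, \eqref{eq:list} holds for $G=H=\min\{\cdot,\eta'\}$, and the sequences from Lemma \ref{lem:list} obey the control $U_n=\{o,y_1,\dots,y_{2n}\}$ for every $P$. Taking $g=2$ and letting $P\to\infty$ shows that there is no common rate.
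\end{proof}

\section{Relation to Bregman distances}

In this section, $X=C\subseteq\R^q$ is compact and convex with interior $U\neq\emptyset$, and $d$ is given by a norm. The function $h:C\to\R$ is continuous, strictly convex and differentiable on $U$, and $\phi$ is its Bregman distance
\[
D(p,y)=h(p)-h(y)-\langle\nabla h(y),p-y\rangle.
\]
This distance is continuous, convex in $p$ and zero on the diagonal. From $D(\frac{p+y}2,y)\geq0$ we get $D(p,y)\geq h(p)+h(y)-2h(\frac{p+y}2)$. By strict convexity and compactness, there is thus a modulus $\lambda$ as in Theorem \ref{thm:nec}. In the present setting, $h$ is \emph{Legendre} if $\norm{\nabla h(y)}\to\infty$ as $y$ approaches $\partial C$.

\begin{proposition}\label{pro:fail}
If $h$ is Legendre and the closure of $V\subseteq U$ meets $\partial C$, then $V$ has no modulus of total $D$-boundedness.
\end{proposition}
\begin{proof}
Let $C$ contain the Euclidean ball of radius $r$ around $p\in U$. For $y$ near $\partial C$ and $u=\nabla h(y)/\norm{\nabla h(y)}_2$, the inequality $D(p+ru,y)\geq0$ gives $D(p,y)\geq r\norm{\nabla h(y)}_2-(\max h-\min h)$. So $D(p,y)\to\infty$ as $y$ approaches $\partial C$. For any $P$, we can therefore choose $y_P,y_{P-1},\dots,y_0\in V$, in this order, with $D(y_j,y_i)>1$ for all $i<j$.
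\end{proof}

\subsection{Ladder bounds on polytopes}

Let $\omega$ be a modulus of uniform continuity for $h$, that is $\norm{x-y}\leq\omega(\eps)\to|h(x)-h(y)|\leq\eps$. Partition $C$ into $Q(\eps)$ \emph{cells} of diameter at most $\omega(\eps/4)/2$. If $C$ is a polytope with $m$ facets, we write $C=\{x\mid\ell_1(x),\dots,\ell_m(x)\geq0\}$ with affine functions satisfying $0<\ell_a\leq1$ on $U$. A ladder remains a ladder if $\eps$ is decreased or $B$ is increased, so it suffices to consider $\eps\leq1\leq B$.

The reflection used in \cite{Pau} shows that $D(z,y)$ is small if $z$ is close to $y$ and $2y-z\in C$. Arbitrarily long tuples can avoid such pairs. We will use later terms of the ladder to push the reflected point back into $C$, at a cost that is controlled by $B$.

\begin{theorem}\label{thm:poly}
Let $C$ be a polytope with $m$ facets and let $\eps\leq1\leq B<\infty$. Then
\[
\gamma(\eps,B)=Q(\eps)\left(1+\left\lceil\log_{3/2}\frac{4mB}{\eps}\right\rceil\right)^m
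\]
is a ladder bound for $D$.
\end{theorem}
\begin{proof}
Put $t=\eps/(4B)\leq1/4$ and $L=\lceil\log_{3/2}(m/t)\rceil$. A ladder with more than $\gamma(\eps,B)$ terms contains a ladder $y_0,\dots,y_n$ with $n=(L+1)^m$ which lies in a single cell. We normalize each $\ell_a(y_i)$ by the largest value still to come:
\[
M_i(a)=\max_{i\leq l\leq n}\ell_a(y_l),\qquad r_i(a)=\frac{\ell_a(y_i)}{M_i(a)}\in(0,1].
\]
Divide $(0,1]$ into the interval $(0,(2/3)^L]$ and the intervals $((2/3)^{l+1},(2/3)^l]$ for $0\leq l<L$. By the pigeonhole principle, there are $i<j$ such that, for every $a$, the numbers $r_i(a)$ and $r_j(a)$ lie in the same interval. Then $r_j(a)\leq\frac32r_i(a)+\frac tm$, and as $M_j(a)\leq M_i(a)$, we get
\begin{equation}\label{eq:facet}
\ell_a(y_j)\leq\frac32\ell_a(y_i)+\frac tmM_i(a)\quad\text{for all }a.
\end{equation}
For each $a$ choose $l(a)\geq i$ with $\ell_a(y_{l(a)})=M_i(a)$, and let $z=\frac1m\sum_ay_{l(a)}$. Then $\ell_a(z)\geq M_i(a)/m$ for all $a$, and $D(z,y_i)\leq B$ by convexity. Define
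\[
w=2y_i-y_j+t(z-y_i).
\]
By \eqref{eq:facet}, we have $\ell_a(w)=(2-t)\ell_a(y_i)-\ell_a(y_j)+t\ell_a(z)\geq0$ for all $a$, so $w\in C$. As $(w-y_i)+(y_j-y_i)-t(z-y_i)=0$, the gradient terms cancel in
\[
D(w,y_i)+D(y_j,y_i)-tD(z,y_i)=\big(h(w)-h(y_i)\big)+\big(h(y_j)-h(y_i)\big)-t\big(h(z)-h(y_i)\big).
\]
The points $w,y_j,z$ are within $\omega(\eps/4)$ of $y_i$, so the right-hand side is at most $3\eps/4$. Since $D(w,y_i)\geq0$, we obtain $D(y_j,y_i)\leq tB+3\eps/4=\eps$, a contradiction.
\end{proof}

\begin{corollary}
For Legendre $h$, the following are equivalent:
\begin{enumerate}
\item $C$ is a polytope,
\item $U$ is conditionally totally $D$-bounded,
\item $D$ is reciprocal.
\end{enumerate}
\end{corollary}
\begin{proof}
The equivalence of (1) and (3) is \cite[Theorem 1]{Pau}, and (1) implies (2) by Theorem \ref{thm:poly}. Suppose that (3) fails, say $y_n\to p$ and $D(p,y_n)\geq c>0$. For $y\in U$ and $y^t=p+t(y-p)$ with $0<t\leq1/2$, we have
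\[
D(p,y^t)\leq D(p,y^t)+D(y^{2t},y^t)=h(p)+h(y^{2t})-2h(y^t),
\]
which tends to $0$ with $t$. So there are $y_n'\in(p,y_n]\subseteq U$ with $D(p,y'_n)=c$. Since $y_n'\to p$, a subsequence is an infinite $(c/2,2c)$-ladder, and (2) fails.
\end{proof}

\subsection{The Kullback--Leibler divergence}

For $q\geq1$, let $\Delta_q$ be the simplex of probability vectors $(x(0),\dots,x(q))$. We consider it inside its affine hull and with the $\ell^1$-norm, so that $U$ consists of the positive vectors. The Bregman distance of $\sum_ax(a)\log x(a)$ is
\[
\KL(p,y)=\sum_{a=0}^q\kl(p(a),y(a)),\qquad\kl(u,v)=u\log\frac uv-u+v\geq0.
\]
We will use Pinsker's inequality $\norm{p-y}_1^2\leq2\KL(p,y)$ and the elementary estimates
\begin{equation}\label{eq:kl}
\kl(u,v)\leq\frac{(u-v)^2}v,\qquad\kl(u,v)\leq v\ \text{ if }u\leq v,\qquad\kl(u,v)\leq u\log\frac uv\ \text{ if }u\geq v.
\end{equation}
Let $t_0=1$, $t_{l+1}=e^{t_l}$ and $\log^*x=\min\{l\mid t_l\geq x\}$.

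\begin{theorem}\label{thm:kl}
For $\eps\leq1\leq B<\infty$, a ladder bound for $\KL$ on $\Delta_q$ is
\[
\gamma_q(\eps,B)=\left\lfloor e^{q+1}\left(2+\frac3{\sqrt\eps}+\log^*\frac{9(q+1)B}{\eps}\right)^{q+1}\right\rfloor.
\]
\end{theorem}
\begin{proof}
Put $\eta=\eps/(9(q+1))$, $\tau=\eta/B$ and $L=\log^*(1/\tau)$. Let $(y_i)$ be a finite $(\eps,B)$-ladder and let $M_i(a)=\max_{l\geq i}y_l(a)$. We give each pair $(i,a)$ one of the following labels:
\begin{itemize}
\item the \emph{large} label $n=\lfloor\sqrt{y_i(a)/\eta}\rfloor\geq1$, if $y_i(a)\geq\eta$;
\item the \emph{medium} label $l<L$, if $\eta/t_{l+1}\leq y_i(a)<\eta/t_l$;
\item one of two \emph{small} labels, according to whether or not $y_i(a)\leq\tau M_i(a)$, if $y_i(a)<\eta/t_L$.
\end{itemize}
Suppose that $i<j$ and that $(i,a)$ and $(j,a)$ have the same label. We claim that $\kl(u,v)\leq9\eta$ for $u=y_j(a)$ and $v=y_i(a)$.

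For a large label $n$, \eqref{eq:kl} gives $\kl(u,v)\leq\eta(2n+1)^2/n^2\leq9\eta$. For the other labels $v<\eta$, so by \eqref{eq:kl} we may assume $u>v$. For a medium label $l$, we get $\kl(u,v)\leq(\eta/t_l)\log t_{l+1}=\eta$. For the small label with $v>\tau M_i(a)$, we have $u/v\leq1/\tau$, so $\kl(u,v)\leq(\eta/t_L)\log(1/\tau)\leq\eta$. For the remaining small label,
\[
v<u\leq\tau M_j(a)\leq(1-\tau)v+\tau M_i(a).
\]
The function $\kl(\cdot,v)$ is convex, vanishes at $v$ and increases on $[v,\infty)$. As $M_i(a)=y_l(a)$ for some $l\geq i$, it follows that
\[
\kl(u,v)\leq\tau\,\kl(M_i(a),v)\leq\tau\,\KL(y_l,y_i)\leq\tau B=\eta.
\]
This proves the claim. As $9\eta(q+1)=\eps$, different terms of the ladder have different vectors of labels.

To count these vectors, give the large label $n$ the weight $n$ and the $L+2$ other labels the weight $0$. Put $w=\sqrt\eps/3$. By the Cauchy--Schwarz inequality, a vector that occurs has total weight $W\leq\sqrt{(q+1)/\eta}=(q+1)/w$, that is $e^{q+1-wW}\geq1$. Summing $e^{q+1-wW}$ over all vectors of labels, we see that the number of those which occur is at most
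\[
e^{q+1}\Big(L+2+\sum_{n\geq1}e^{-wn}\Big)^{q+1}\leq e^{q+1}\Big(L+2+\frac1w\Big)^{q+1}.\qedhere
\]
\end{proof}

\subsection{Moduli of controlled total boundedness}

The \emph{fast-growing hierarchy} over an expanding function $s$ is given by
\[
s_0=s,\qquad s_{r+1}(n)=s_r^{(n+1)}(n).
\]
All $s_r$ are expanding and $s_r\leq s_{r+1}$. The next lemma is a variant of the known bounds for Dickson's lemma, and it uses the decomposition into slices found in \cite{FFSS}. We order $\N^r$ componentwise.

\begin{lemma}\label{lem:dickson}
Fix a distance $\phi$, a control $(U_n)$ and $\eps>0$. Let $c:U\to\{1,\dots,Q\}$ and $v:U\to\N^r$ be such that $c(y)=c(z)$ and $v(y)\leq v(z)$ imply $\phi(z,y)\leq\eps$. Let $\sigma:\N\to\N$ be nondecreasing with $\sum_av_a(y)\leq\sigma(n)$ for $y\in U_n$. Then one can take
\[
\Gamma(\eps,S,n)=s_r^{(Q)}(n+\sigma(n)),\quad\text{where }s=S+\sigma\circ S.
\]
\end{lemma}
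\begin{proof}
Let $(N_i,y_i)$ be an $(S,n)$-run and put $m_i=N_i+\sigma(N_i)$, so that $m_{i+1}\leq s(m_i)$. By Dickson's lemma, there is a least $J$ such that $c(y_i)=c(y_J)$ and $v(y_i)\leq v(y_J)$ for some $i<J$. It suffices to bound $m_J$.

A \emph{slice of dimension $t$} is a subset of $\{1,\dots,Q\}\times\N^r$ obtained by fixing the first component and $r-t$ coordinates of the second. For $i\leq J$ we construct finite multisets $Z_i$ of slices which cover the points $(c(y_j),v(y_j))$ with $i\leq j<J$. Let $Z_0$ consist of the $Q$ slices of dimension $r$. For $i<J$, choose a slice in $Z_i$ containing $(c(y_i),v(y_i))$, say of dimension $t$. To obtain $Z_{i+1}$, replace it by all slices that arise from it by fixing one free coordinate $a$ to a value below $v_a(y_i)$. There are at most $m_i$ of these, and none if $t=0$. The covering property persists by the minimality of $J$.

If $Z_i$ has $k_l$ slices of dimension $l$, put $W_i=s_r^{(k_r)}\circ\dots\circ s_0^{(k_0)}$. We claim that $W_{i+1}(m_{i+1})\leq W_i(m_i)$. For $t=0$, this follows from $m_{i+1}\leq s(m_i)$. For $t>0$, let $V=s_{t-1}^{(k_{t-1})}\circ\dots\circ s_0^{(k_0)}$ and $k=k_0+\dots+k_{t-1}$. Then $V(m_i)\geq m_i+k$, and so
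\[
s_{t-1}^{(m_i)}(V(m_{i+1}))\leq s_{t-1}^{(m_i+k+1)}(m_i)\leq s_t(V(m_i)).
\]
Applying $s_r^{(k_r)}\circ\dots\circ s_t^{(k_t-1)}$ gives the claim. Hence $m_J\leq W_J(m_J)\leq W_0(m_0)=s_r^{(Q)}(n+\sigma(n))$.
\end{proof}

We can now state the rates for Bregman distances. We use the constants \eqref{eq:const} and assume $\eps'\leq1$, which can be arranged by decreasing $\alpha$.

\begin{theorem}\label{thm:breg}
Let $C$ be a polytope with $m$ facets and let $(x_n)\subseteq U$ satisfy \textnormal{(A1)--(A5)} with $\phi=D$.
\begin{enumerate}
\item Suppose that $D\leq c\phi_n$ for some $c$ and all $n$, that $G$ is bounded on bounded sets and that $H(t)\to\infty$ as $t\to\infty$. Then Lemma \ref{lem:B} gives \textnormal{(B)} with some $B\in[1,\infty)$, and $(x_n)$ has the rate of metastability
\[
2S^{(P)}(n_*),\qquad P=Q(\eps')\left(1+\left\lceil\log_{3/2}(4mB/\eps')\right\rceil\right)^m.
\]
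For $\KL$ on $\Delta_q$, one can take $P=\gamma_q(\eps',B)$.
\item Let $G,H$ be arbitrary as in \textnormal{(A1)}. Suppose that $\ell_a(x_{2n})\geq2^{-\mu(n)}$ for all $a,n$, where $\mu:\N\to\N$ is nondecreasing. Then $(x_n)$ has the rate of metastability
\[
2s_r^{(Q)}(n_*+r\mu(n_*)),\qquad s=S+r\cdot(\mu\circ S),
\]
with $r=m$ and $Q=Q(\eps')$. For $\KL$ on $\Delta_q$, with the coordinates as the $\ell_a$, one can take $r=q$ and $Q=\lfloor e^{q+1}(1+3/\sqrt{\eps'})^{q+1}\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The function $D(\cdot,x_0)$ is bounded on $C$, but $\phi_0(\cdot,x_0)$ need not be. If it is bounded on $AF_0$, as happens for $\phi_0=D$ or for any continuous $\phi_0$, Lemma \ref{lem:B} applies directly. In general, put $n_0=\pi(1)$. Then $\phi_{2n_0}(\cdot,x_{2n_0})\leq D(\cdot,x_{2n_0})+1$ is bounded, and the argument of Lemma \ref{lem:B}, started at $x_{2n_0}$, gives (B) for $n\geq n_0$ with $\nu(n)=\chi(n_0,n,1)$. We enlarge $B$ so that it bounds $1$ and the finitely many functions $D(\cdot,x_{2n})$ with $n<n_0$. The rates now follow from Theorems \ref{thm:main}, \ref{thm:poly} and \ref{thm:kl}.

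(2) Put $U_n=\{y\in U\mid\ell_a(y)\geq2^{-\mu(n)}\text{ for all }a\}$. By Theorem \ref{thm:main}, it suffices to check the assumptions of Lemma \ref{lem:dickson} for $\eps'$ and $\sigma=r\mu$. Let $c(y)$ be the cell of $y$ and $v_a(y)=\lfloor\log_2(1/\ell_a(y))\rfloor$. If $v(y)\leq v(z)$, then $\ell_a(z)\leq2\ell_a(y)$ for all $a$, so $2y-z\in C$. If also $c(y)=c(z)$, then
\[
D(z,y)\leq D(z,y)+D(2y-z,y)=h(z)+h(2y-z)-2h(y)\leq\eps'.
\]

For $\KL$, put $\eta=\eps'/(9(q+1))$ and $c(y)=(\lfloor\sqrt{y(a)/\eta}\rfloor)_a$. The count in the proof of Theorem \ref{thm:kl}, now with one label of weight $0$, shows that $c$ takes at most $Q$ values. The value $c(y)$ determines the coordinates with $y(a)<\eta$, and there are at most $q$ of them. Let $v(y)\in\N^q$ list the numbers $\lfloor\log_2(1/y(a))\rfloor$ for these coordinates, followed by zeros. Suppose $c(y)=c(z)$ and $v(y)\leq v(z)$. If $y(a)\geq\eta$, then $\kl(z(a),y(a))\leq9\eta$ as before. Otherwise $y(a),z(a)<\eta$ and $z(a)\leq2y(a)$, so $\kl(z(a),y(a))\leq\eta$ by \eqref{eq:kl}. Hence $\KL(z,y)\leq\eps'$.
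\end{proof}

For $\phi_n=D$ and $G=H=\id$, part (1) holds with $B=\max_CD(\cdot,x_0)+\sum_i\eps_i+1$. So it needs no information on how close the later iterates or the solutions are to the boundary.

\section{Lower bounds for the Kullback--Leibler divergence}

Throughout this section, $\phi=\KL$ on $\Delta_q$. For standard sequences and nondecreasing $g$, the constants \eqref{eq:const} satisfy
\begin{equation}\label{eq:stdS}
n_*=0,\qquad S(n)=4n+2g(2n)+2.
\end{equation}

\subsection{Ordinary Fej\'er monotonicity}

For $G=H=\id$ and fixed $\eps$ and $B$, Theorems \ref{thm:main} and \ref{thm:kl} use $O(\log^*q)^{q+1}$ iterations of $S$ as $q\to\infty$. The exponential dependence cannot be removed.

\begin{theorem}\label{thm:exp}
Let $g\geq2$ be nondecreasing and put $\hat g(n)=n+1+g(n+1)$. There is an $(\id,\id)$-standard sequence in $\Delta_q$ with bound $3$ whose diameter on $[N;N+g(N)]$ exceeds $1$ for every $N\leq\hat g^{(2^q-1)}(0)$.

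In particular, if $2S^{(P')}(0)$ bounds a point of metastability at $\eps=1$ for all such sequences and all $g$, then $P'\geq2^q/3$.
\end{theorem}
\begin{proof}
Let $P=2^q$ and $c_r=2-r/(2P)\in(1,2]$ for $0\leq r<2P$. List $\{0,1\}^q$ in increasing lexicographic order as $w_1,\dots,w_P$. For $1\leq a\leq q$, let $n_i(a)$ be the number with binary expansion $w_i(1)\dots w_i(a-1)$, where $n_i(1)=0$. Then $n_i(a)\leq n_j(a)$ for $i<j$. For a small $t>0$, put $M_i(a)=t^{1+n_i(a)}$ and define $y_i\in U$ by
\[
y_i(a)=\begin{cases}M_i(a)&\text{if }w_i(a)=1,\\\exp(-c_{2i-1}/M_i(a))&\text{if }w_i(a)=0,\end{cases}\qquad y_i(0)=1-\sum_{a\geq1}y_i(a).
\]
For $0\leq i<P$, fix a point $o_i\in U$ with $o_i(0)=e^{-c_{2i}}$, independently of $t$.

Let $t\to0$. Since $y_i(a)\leq M_i(a)\leq t$ for $a\geq1$, all $y_i$ tend to $(1,0,\dots,0)$. Hence
\[
\KL(y_j,o_i)\to c_{2i}\quad\text{and}\quad\norm{y_j-o_i}_1\to2(1-e^{-c_{2i}})>1.
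\]
For $i<j$ we have $\KL(y_j,y_i)=\sum_{a\geq1}y_j(a)\log(1/y_i(a))+o(1)$. If $w_i(a)=1$, the $a$-th summand is at most $M_i(a)\log(1/M_i(a))$, which tends to $0$. If $w_i(a)=0$, the summand equals $c_{2i-1}y_j(a)/M_i(a)$, and there are three cases:
\begin{itemize}
\item if $n_j(a)>n_i(a)$, it is at most $2t$;
\item if $n_j(a)=n_i(a)$ and $w_j(a)=0$, it is at most $2e^{-1/M_i(a)}/M_i(a)$, which tends to $0$;
\item if $n_j(a)=n_i(a)$ and $w_j(a)=1$, it equals $c_{2i-1}$.
\end{itemize}
The last case occurs for exactly one $a$, namely the first position at which $w_i$ and $w_j$ differ. So $\KL(y_j,y_i)\to c_{2i-1}$.

For the list $(z_r)=(o_0,y_1,\dots,o_{P-1},y_P)$, we have shown that $\KL(y_j,z_r)\to c_r$ for $r<2j-1$, while $\KL(y_j,z_{2j-1})=0$. For small $t$, these finitely many values are thus at most $3$ and strictly decreasing in $r$. Lemma \ref{lem:list} gives the sequence.

Finally, let $g(n)=n+2$. Then $\hat g^{(i)}(0)=4(2^i-1)\geq2^{i+1}$ for $i\geq1$, while $S(n)=8n+6$ gives $2S^{(P')}(0)\leq2\cdot8^{P'}$. Hence $3P'>2^q-1$.
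\end{proof}

\subsection{General $(G,H)$-Fej\'er monotonicity}

Let $\mathcal S_q$ be the class of $(G,H)$-standard sequences in $\Delta_q$ for $G=H=\min\{\cdot,1/8\}$ which satisfy
\[
x_n(a)\geq\frac1{n+4q}\quad\text{for all }n,a.
\]
Theorem \ref{thm:breg}(2), with $\mu(n)=2n+4q$, gives a common rate of metastability for $\mathcal S_q$ at level $q$ of the hierarchy. For the converse, define $E(0)=4q$ and $E(n+1)=3^{E(n)+1}E(n)$.

\begin{theorem}\label{thm:ack}
Let $u$ be expanding and $g(n)=E(u(n)+1)$. There is a sequence in $\mathcal S_q$ whose diameter on $[N;N+g(N)]$ exceeds $1/3$ for every $N\leq u_q(u(0))$.
\end{theorem}
\begin{proof}
We first record the usual lexicographic descent which computes $u_q(u(0))$. For $v\in\N^q$, write $W_v=u_{q-1}^{(v(q))}\circ\dots\circ u_0^{(v(1))}$. Start with $m_1=u(0)$ and $v_1=(0,\dots,0,m_1+1)$. If $v_i\neq0$, let $a$ be least with $v_i(a)>0$, and decrease this entry by one. If $a=1$, put $m_{i+1}=u(m_i)$. If $a>1$, also set the entry $a-1$ to $m_i+1$, and put $m_{i+1}=m_i$. Call the resulting vector $v_{i+1}$.

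By the definition of the hierarchy, $W_{v_i}(m_i)=u_q(u(0))$ for all $i$. The $v_i$ decrease strictly in the lexicographic order in which the last coordinate is the most significant. So the process ends with some $v_R=0$, and then $m_R=u_q(u(0))$. All entries of $v_i$ are at most $m_i+1$, and $m_{i+1}\leq u(m_i)$.

Put $P=R+1$ and
\[
o=\Big(\frac12,\frac1{2q},\dots,\frac1{2q}\Big),\qquad y_1=\Big(\frac14,\frac3{4q},\dots,\frac3{4q}\Big),\qquad y_{i+1}(a)=\frac1{E(v_i(a))}\quad(1\leq i\leq R,\ 1\leq a\leq q),
\]
where $y_{i+1}(0)\geq3/4$ is the remaining mass. Comparing zeroth coordinates gives $\norm{y_j-o}_1\geq1/2$ for all $j$ and $\norm{y_j-y_1}_1\geq1$ for $j>1$. By Pinsker's inequality, the corresponding divergences are at least $1/8$. For $1\leq i<j\leq R$, there is an $a$ with $n:=v_j(a)<v_i(a)$, and so
\[
\KL(y_{j+1},y_{i+1})\geq\kl(y_{j+1}(a),y_{i+1}(a))\geq\frac1{E(n)}\left(\log\frac{E(n+1)}{E(n)}-1\right)\geq1.
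\]
Thus the list $(o,y_1,o,\dots,o,y_P)$ satisfies the assumptions of Lemma \ref{lem:list} with $\eps=1/3$. Let $(x_n)$ and $(T_i)$ be as in that lemma.

We claim that $T_i\geq E(m_i+1)$ for $1\leq i\leq R$. Indeed, $T_1\geq g(1)\geq E(m_1+1)$. If the claim holds for $i$, then $T_i\geq m_i$, and so $T_{i+1}\geq g(m_i)\geq E(m_{i+1}+1)$.

The point $y_{i+1}$ occurs only at indices $n>T_i$, and its coordinates are at least $1/E(m_i+1)\geq1/n$. The coordinates of $o$ and $y_1$ are at least $1/(4q)$. Hence $(x_n)\in\mathcal S_q$. Finally, $T_{P-1}=T_R\geq m_R=u_q(u(0))$.
\end{proof}

\begin{corollary}\label{cor:level}
Fix $\eps=1/3$.
\begin{enumerate}
\item Let $s$ be the function of Theorem \ref{thm:breg}(2) for the class $\mathcal S_q$, with $r=q$. There are no constants $Q,n_0$ such that $2s_{q-1}^{(Q)}(n_0)$ bounds a point of metastability for all sequences in $\mathcal S_q$ and all $g$. In particular, no fixed number of iterations of $S$ suffices.
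\item If $\Psi_q$ is a common rate of metastability for $\mathcal S_q$ and $g_q(n)=E(n+q+1)$, then $q\mapsto\Psi_q(1/3,g_q)$ has no primitive recursive upper bound, although $(q,n)\mapsto g_q(n)$ is primitive recursive.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Let $Q,n_0$ be given. Put $w(n)=4n+2E(n+1)+2$ and $u=w+q\cdot(\mu\circ w)+3Q+n_0$, and let $g$ be as in Theorem \ref{thm:ack}. By \eqref{eq:stdS}, we have $S(n)\leq w(u(2n))$. As $2n\leq u(n)$, this gives $s\leq u^{(3)}$. By induction, $s_r\leq u_r^{(3)}$ for all $r$, because
\[
s_{r+1}(n)\leq u_r^{(3(n+1))}(n)\leq u_{r+1}^{(3)}(n).
\]
Since $u(0)\geq3Q+n_0$, we obtain $2s_{q-1}^{(Q)}(n_0)\leq u_{q-1}^{(3Q+1)}(n_0)\leq u_q(u(0))$. By Theorem \ref{thm:ack}, this is too small. The last assertion follows from $S\leq s_{q-1}$.

(2) Theorem \ref{thm:ack} with $u(n)=n+q$ gives $\Psi_q(1/3,g_q)>u_q(q)$. This is at least the diagonal of the fast-growing hierarchy over the successor function, which is a version of the Ackermann function.
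\end{proof}

\begin{remark}[For logicians]
For each fixed $q$, Theorem \ref{thm:breg}(2) gives a rate for $\mathcal S_q$ which, for $\eps=1/(k+1)$ and with $Q$ rounded up suitably, is primitive recursive in $k$ and $g$ in the sense of Kleene. Corollary \ref{cor:level} shows that no rate has this property uniformly in $q$, even though all moduli and the control are elementary.
\end{remark}

\section{Applications to entropic mirror descent}

Let $J:\Delta_q\to\R$ be convex, continuous and differentiable on $U$. Assume that $J$ is smooth relative to the entropy in the sense of \cite{BBT}, with the constant scaled to one:
\[
J(p)\leq J(x)+\langle\nabla J(x),p-x\rangle+\KL(p,x)\quad\text{for all }p,x\in U.
\]
Let $x_0$ be the uniform distribution and define $x_{n+1}\in U$ by
\[
x_{n+1}(a)\propto x_n(a)\exp\big(-\nabla J(x_n)(a)-u_n(a)\big),
\]
where the errors $u_n\in\R^{q+1}$ satisfy $\sum_n\norm{u_n}_\infty<\infty$. The functions $J(x)=t\,x(0)$ with $t\downarrow0$ show that the iterates have no rate of convergence independent of $J$, even without errors. They do have such a rate of metastability.

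\begin{theorem}\label{thm:md}
Let $b\geq\log(q+1)+2\sum_n\norm{u_n}_\infty$ be an integer, and let $\xi$ satisfy $2\sum_{n\geq2\xi(\delta)}\norm{u_n}_\infty\leq\delta$ for all $\delta>0$. For $\eps\leq1$ and nondecreasing $g$, put
\[
P=\gamma_q\left(\frac{\eps^2}{48},b+1\right),\qquad S(n)=n+1+b\left(\left\lceil\frac{24(2n+2g(2n)+1)}{\eps^2}\right\rceil+1\right).
\]
Then
\[
\exists N\leq2S^{(P)}(\xi(\eps^2/24))\,\forall i,j\in[N;N+g(N)]\;\big(\norm{x_i-x_j}_1\leq\eps\big).
\]
If all $u_n$ vanish, then $(x_n)$ has at most $P$ fluctuations of size $\eps$: whenever $n_1<m_1\leq n_2<\dots\leq n_R<m_R$ and $\norm{x_{n_i}-x_{m_i}}_1>\eps$ for all $i$, we have $R\leq P$.
\end{theorem}
\begin{proof}
For $p\in\Delta_q$, the definition of the iteration gives
\[
\KL(p,x_n)-\KL(p,x_{n+1})-\KL(x_{n+1},x_n)=\langle\nabla J(x_n)+u_n,x_{n+1}-p\rangle.
\]
Convexity and relative smoothness give $J(x_{n+1})-J(p)\leq\langle\nabla J(x_n),x_{n+1}-p\rangle+\KL(x_{n+1},x_n)$. Together they yield the descent inequality of \cite{BBT} with an error term:
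\begin{equation}\label{eq:descent}
J(x_{n+1})-J(p)\leq\KL(p,x_n)-\KL(p,x_{n+1})+2\norm{u_n}_\infty.
\end{equation}
Let $AF_k=\{p\mid J(p)\leq\min J+1/(k+1)\}$. For $p\in AF_k$, \eqref{eq:descent} implies
\[
\KL(p,x_{n+1})\leq\KL(p,x_n)+2\norm{u_n}_\infty+\frac1{k+1}.
\]
So (A3) and (A4) hold with $\phi_n=\KL$, $G=H=\id$, $f=\kappa=\id$, $\eps_n=2\norm{u_{2n}}_\infty+2\norm{u_{2n+1}}_\infty$ and
\[
\chi(n,m,\delta)=\zeta(n,m,\delta)=\lceil(2m+1)/\delta\rceil.
\]
As $\KL(p,x_0)\leq\log(q+1)$, (B) holds with $B=b+1$ and $\nu(n)=2n$. Summing \eqref{eq:descent} for a minimizer $p$ gives $\sum_{n\geq1}(J(x_n)-\min J)\leq b$, so (A5) holds with $\Phi(k,n)=n+b(k+1)$. Finally, (A1) and (A2) hold with $\psi=\phi=\KL$, $\alpha=\beta=A=\id$, $\pi=0$ and, by Pinsker's inequality, $\theta(\eps)=\eps^2/8$. Theorems \ref{thm:main}(1) and \ref{thm:kl} now give the rate.

Suppose that all $u_n$ vanish. Taking $p=x_n$ in \eqref{eq:descent} shows that $J(x_n)$ is nonincreasing. Taking $p=x_l$ then shows that $\KL(x_l,x_n)$ is nonincreasing in $n\leq l$. For $i<j$ we therefore have
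\[
\KL(x_{n_j},x_{m_i})\leq\KL(x_{n_j},x_{n_i})\leq\log(q+1).
\]
If the middle term were at most $\eps^2/8$, Pinsker's inequality would give $\norm{x_{n_i}-x_{m_i}}_1\leq\eps$. Hence $x_{n_1},\dots,x_{n_R}$ is an $(\eps^2/48,b+1)$-ladder, and $R\leq P$.
\end{proof}

As an example, consider a finite channel, given by a stochastic matrix $W$ with rows $W_0,\dots,W_q$. Let $J(x)=-\sum_ax(a)\KL(W_a,xW)$ be the negative mutual information. This function is the negative entropy of $xW$ plus a linear term. Its Bregman distance is thus $\KL(pW,xW)$, which is at most $\KL(p,x)$ by the log-sum inequality. The iteration without errors is the Blahut--Arimoto algorithm \cite{Ari,Bla},
\[
x_{n+1}(a)\propto x_n(a)\exp\KL(W_a,x_nW).
\]
Theorem \ref{thm:md} bounds the number of its $\eps$-fluctuations in terms of $\eps$ and the number of inputs alone. The bound does not depend on the channel or on the size of the output alphabet, and the optimal input distribution need not be unique or have full support.

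\end{document}
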